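# REAL-ANALYTIC APPROXIMATION OF CONTINUOUS PSEUDOCONTRACTIVE MAPPINGS AND MAXIMAL MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous pseudocontractive mapping on an open subset of a real Hilbert space is a uniform limit of real-analytic pseudocontractive mappings. No separability, boundedness or uniform continuity is assumed. Every nonexpansive mapping on the whole space is likewise a uniform limit of real-analytic nonexpansive mappings. Every maximal monotone operator is a limit, for the Hausdorff distance between graphs, of single-valued real-analytic maximal monotone operators with open domains. The method also removes separability from Kurzweil's approximation theorem in Hilbert spaces, and shows that every equivalent norm on a Hilbert space can be approximated, uniformly on bounded sets, by norms which are real-analytic away from the origin.

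**Keywords.** Continuous pseudocontractive mapping; Maximal monotone operator; Nonseparable Hilbert space; Real-analytic approximation; Split variational inclusion problem.

## 1. Introduction

Let $B_1$ and $B_2$ be maximal monotone operators on real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split variational inclusion problem asks for a point $x$ with $0\in B_1x$ and $0\in B_2(Ax)$. It contains the split feasibility problem of Censor and Elfving [6], and Byrne et al. [5] solved it by means of the resolvents $J^B_\lambda=(I+\lambda B)^{-1}$.

In 2022, Jung [12] added the constraint $Tx=x$, where $T:H_1\to H_1$ is a continuous pseudocontractive mapping. Under conditions on the parameters, he proved strong convergence of the algorithm

$$\begin{cases}z_n=J^{B_1}_{\lambda_n}\big(x_n+\eta_nA^*(J^{B_2}_{\nu_n}-I)Ax_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)J^{I-T}_{r_n}\big(\alpha_nVx_n+(I-\alpha_n\mu G)z_n\big).\end{cases}\tag{1.1}$$

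Here $\alpha_n,\beta_n\in(0,1)$, $r_n,\lambda_n,\nu_n>0$ and $0<\eta_n<\|A\|^{-2}$. For some $\tau\in(0,1]$, the mapping $I-\alpha\mu G$ is $(1-\alpha\tau)$-Lipschitzian for all $\alpha\in(0,1)$, and $V$ is $l$-Lipschitzian with $l<\tau$.

A main feature of that result is that $T$ is merely continuous. This raises a basic question about the class itself: *can a continuous pseudocontractive mapping be far from every smooth one?* In $\mathbb R^d$, monotone operators are smoothed by convolution; see, e.g., [17]. In infinite dimensions this tool is missing. The Yosida approximations need not be smooth or converge uniformly on balls, and partitions of unity do not preserve monotonicity. For recent work on approximation in the sense of graph convergence, see [8].

Without monotonicity, the subject has a long history. In 1954, Kurzweil [13] extended the real-analytic approximation of continuous mappings, due to Whitney [20] in $\mathbb R^d$, to a class of *separable* spaces containing $\ell_2$. In 1973, Toruńczyk [19] obtained $C^\infty$ approximation in all Hilbert spaces. In 2010, Hájek and Johanis [9], developing work of Moulis [16], obtained smooth approximations of vector-valued Lipschitzian mappings on spaces such as $\ell_2$, with the Lipschitz constant preserved up to a factor. In 2012, Azagra, Fry and Keener [2] obtained real-analytic approximations with any factor greater than $1$, for *real-valued* functions on separable Hilbert spaces. Convex functions on $\mathbb R^d$ were treated by Azagra [1], norms on separable spaces in [7, 11], and norms on $c_0(\Gamma)$ by Bible and Smith [4].

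In this paper, we answer the above question in every real Hilbert space. Continuous pseudocontractive mappings on open sets, nonexpansive mappings on the whole space, and resolvents of maximal monotone operators can all be approximated uniformly by real-analytic members of the same class (Theorem 3.3). We also treat convex functions (Theorem 3.4). As consequences, we obtain the Hilbert space cases of Kurzweil's theorem and of the analytic approximation of norms [7] without separability. To our knowledge, these two statements are new as well.

## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, let $U\subset H$ be open, and let $Y$ be a real Banach space. We identify $H$ with $\ell_2(\Gamma)$ and write $x=(x_\gamma)_{\gamma\in\Gamma}$. Open balls are denoted by $D(x,r)$. Derivatives are Fréchet derivatives, and *analytic* means real-analytic. We use the following terms.

(i) A mapping $T:U\to H$ is *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y\in U$, that is, if $I-T$ is monotone.

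(ii) A mapping $F$ is *$r$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge r\|x-y\|^2$. It is *locally strongly monotone* if this holds near each point, with $r>0$ depending on the point. *Locally strongly convex* functions are defined in the same way.

(iii) $\operatorname{Lip}(f,x)$ is the infimum over $r>0$ of the Lipschitz constants of $f$ on $D(x,r)$.

(iv) A *tolerance* on $U$ is a continuous function $\varepsilon:U\to(0,\infty)$.

(v) A mapping $g:U\to Y$ is *elementary* if near each point it has the form
$$g(x)=k(\|x\|^2,x_{\gamma_1},\dots,x_{\gamma_m}),\qquad k\in C^\infty(\mathbb R^{m+1},Y).$$

In (v), a cut-off allows us to take $k$ with compact support. Elementary mappings are stable under locally finite sums, multiplication by elementary functions, and substitution into smooth mappings of finitely many real variables. We often use the fact that, for $z\in H$ and $c>0$, all but finitely many coordinates satisfy $|x_\gamma|<c$ throughout $D(z,c/2)$.

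The elementary function $\omega(x)=(1+\|x\|^2)^{1/2}$ satisfies
$$\|\nabla\omega\|\le1,\qquad \omega^{-3}I\le D^2\omega\le I.\tag{2.1}$$

The first two lemmas are standard.

**Lemma 2.1** ([3, 15]). *(i) Every monotone operator has a maximal monotone extension. A continuous monotone mapping on $H$ is maximal.*

*(ii) An operator $B$ is maximal monotone if and only if $J=(I+B)^{-1}$ is a mapping defined on all of $H$ and $2J-I$ is nonexpansive.*

*(iii) If $B$ is maximal monotone, then $Bx$ and $B^{-1}0$ are closed and convex. Moreover, $x_n\to x$, $v_n\in Bx_n$ and $v_n\rightharpoonup v$ imply $v\in Bx$.*

**Lemma 2.2** (see [10]). *(i) Continuous polynomials extend to continuous polynomials between the complexifications. Uniform limits of holomorphic mappings are holomorphic, and a mapping with local holomorphic extensions is analytic.*

*(ii) The inverse and implicit function theorems hold for analytic mappings.*

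*(iii) A $C^2$ mapping $\mathbb R^m\to Y$ can be approximated by polynomials, uniformly on compact sets together with its first two derivatives.*

Put $|g|_2(x)=\|g(x)\|+\|Dg(x)\|+\|D^2g(x)\|$. Let $\mathcal P(Y)$ consist of the $C^2$ mappings $g:H\to Y$ such that, on each ball, $\sup|g-P|_2$ can be made arbitrarily small by a continuous polynomial $P$. For such $g$, the function $|g|_2$ is bounded on bounded sets. By the Leibniz rule, these classes are stable under sums and bounded multilinear operations. By Lemma 2.2(iii), $\zeta\circ a\in\mathcal P(\mathbb R)$ whenever $a\in\mathcal P(\mathbb R)$ and $\zeta\in C^\infty(\mathbb R)$.

A *type* is a tuple $t=(I_0,\dots,I_m)$, $m\ge0$, of bounded open intervals with rational endpoints such that $0\notin\overline{I_i}$ for $i\ge1$. There are countably many types. Choose smooth functions $\nu_i\ge0$ with $\{\nu_i>0\}=I_i$. For $\sigma=(\gamma_1,\dots,\gamma_m)\in\Gamma^m$ and $S\subset\Gamma^m$, put
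$$\beta_{t,\sigma}(x)=\nu_0(\|x\|^2)\prod_{i=1}^m\nu_i(x_{\gamma_i}),\qquad V_{t,\sigma}=\{\beta_{t,\sigma}>0\},\qquad a_{t,S}=\sum_{\sigma\in S}\beta_{t,\sigma}.$$
The next lemma is our substitute for separability.

**Lemma 2.3.** *The sets $V_{t,\sigma}$ form a base of the topology of $H$. For each type $t$, the mapping $(\beta_{t,\sigma})_\sigma$ belongs to $\mathcal P(\ell_1(\Gamma^m))$. Each $a_{t,S}$ is elementary, belongs to $\mathcal P(\mathbb R)$, and has a bounded derivative.*

*Proof.* Given $z$ and $r>0$, let $z'$ be the restriction of $z$ to finitely many of its nonzero coordinates, with $\|z-z'\|<r$. Then $\|x-z'\|^2$ is a continuous function of $\|x\|^2$ and of these coordinates of $x$. Hence $z\in V_{t,\sigma}\subset D(z',r)\subset D(z,2r)$ for some $t,\sigma$.

Let $\nu$ be smooth and vanish near $0$. Given $R,\eta>0$, choose a polynomial $P$ with $P(0)=P'(0)=0$ and $|P''-\nu''|\le\eta$ on $[-R,R]$. Then $x\mapsto(P(x_\gamma))_\gamma$ is a continuous polynomial from $H$ to $\ell_1(\Gamma)$. On $D(0,R)$, its difference from $(\nu(x_\gamma))_\gamma$ has derivatives of orders $0,1,2$ bounded by $\eta R^2$, $\eta R$, $\eta$. Thus $(\nu(x_\gamma))_\gamma$ belongs to $\mathcal P(\ell_1(\Gamma))$. Taking tensor products proves the second assertion.

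Finally, summation over $S$ is a bounded functional on $\ell_1(\Gamma^m)$. The sum $a_{t,S}$ is locally finite and vanishes outside a bounded set. This gives the last assertion. □

**Lemma 2.4.** *Let $f:U\to Y$ and $\ell:U\to[0,\infty)$. Suppose that $U$ has a countable open cover, on each member of which $f$ is a uniform limit of elementary mappings $h$ with $\|Dh\|\le\ell$. Then, for every tolerance $\varepsilon$, there is an elementary $g:U\to Y$ with $\|g-f\|\le\varepsilon$ and $\|Dg\|\le\ell+\varepsilon$.*

*Proof.* After refining the cover, we may assume that $\inf\varepsilon>0$ on each member. By Lemma 2.3, each member is a countable union of sets $\{a_{t,S}>0\}$. Enumerate the positive integer multiples of these functions as $b_1,b_2,\dots$, and let $V_j$ be a member containing $\{b_j>0\}$. Then $U=\bigcup_j\{b_j>2\}$.

Take a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The elementary functions $\psi_j=\theta(b_j)\prod_{i<j}(1-\theta(b_i))$ form a locally finite partition of unity on $U$. Each $\psi_j$ has a bounded derivative and support in $V_j$. Choose elementary $g_j$ on $V_j$ with $\|Dg_j\|\le\ell$ and
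$$(1+\sup\|D\psi_j\|)\sup_{V_j}\|g_j-f\|\le2^{-j}\inf_{V_j}\varepsilon.$$
Put $g=\sum_j\psi_jg_j$. Since $\sum_jD\psi_j=0$, we have
$$Dg=\sum_j\psi_jDg_j+\sum_j(g_j-f)\otimes D\psi_j,$$
and both estimates follow. □

We next move every point slightly to a finitely supported one, at almost no cost in the Lipschitz constant.

**Lemma 2.5.** *For each $\delta>0$, there is an elementary $\Psi:H\to H$ such that $\|\Psi x-x\|\le\delta$ and $\|D\Psi(x)\|\le1+\delta$ for all $x$. Moreover, $H$ is covered by open sets $O_n$, $n\ge1$, on each of which the number of nonzero coordinates of $\Psi x$ is bounded.*

*Proof.* Let $\Lambda\ge2$ and $a=\delta e^{-\Lambda}$. Choose a smooth $\varphi$ with $\varphi=0$ on $[0,a]$, $\varphi=1$ on $[\delta,\infty)$, and $0\le s\varphi'(s)\le2/\Lambda$. For $k\ge0$, put
$$S_kx=\big(x_\gamma\varphi(e^{k\Lambda}|x_\gamma|)\big)_\gamma,\qquad t_k=\|x-S_kx\|,\qquad d_k=S_{k+1}x-S_kx.$$
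The mappings $S_k$ and $t_k^2$ are elementary, and hence so is $\varphi(t_k)$. The derivative $DS_k$ is diagonal with entries in $[0,1+2/\Lambda]$, so $t_k$ is $1$-Lipschitzian in $x$.

Each coordinate of $x-S_kx$ keeps its sign and decreases in modulus to $0$. Therefore $t_k\downarrow0$ and $\|d_k\|^2\le t_k^2-t_{k+1}^2$. Also, each coordinate is nonzero in at most two of the vectors $d_k$. Define
$$\Psi x=S_0x+\sum_{k\ge0}\varphi(t_k)d_k=\sum_{k\ge0}w_kS_kx,$$
where $w_0=1-\varphi(t_0)$ and $w_k=\varphi(t_{k-1})-\varphi(t_k)$. These weights are nonnegative and sum to $1$, and $w_k\neq0$ implies $t_k<\delta$. Thus $\|\Psi x-x\|\le\delta$.

On $O_n=\{t_n<a\}\cap D(0,n)$, only indices $k\le n$ contribute. Hence $\Psi$ is elementary, and on $O_n$ it has at most $n^2\delta^{-2}e^{2(n+1)\Lambda}$ nonzero coordinates.

For $\|h\|=1$, we have $D\Psi h=\sum_kw_kDS_kh+\sum_k\varphi'(t_k)(Dt_kh)d_k$. The first sum has norm at most $1+2/\Lambda$. The squared norm of the second is at most
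$$2\sum_k\varphi'(t_k)^2\|d_k\|^2\le\frac8{\Lambda^2}\sum_{k:\,a<t_k<\delta}\Big(1-\frac{t_{k+1}^2}{t_k^2}\Big)\le\frac{8(2\Lambda+1)}{\Lambda^2}.$$
Here the last term of the sum was bounded by $1$, and each other term by $2\log(t_k/t_{k+1})$. It remains to take $\Lambda$ large. □

**Lemma 2.6.** *Let $g:U\to Y$ be elementary, and let $\varepsilon$ be a tolerance. Then there is an analytic $\tilde g:U\to Y$ with $|g-\tilde g|_2<\varepsilon$ on $U$.*

*Proof.* Products with $g$ are extended by zero outside $U$. We proceed in three steps.

**Step 1.** We cover $U$ by countably many sets $\{a>0\}\subset U$, on each of which $\inf\varepsilon>0$, with $a\in\mathcal P(\mathbb R)$ and $ag\in\mathcal P(Y)$.

For a type $t$ and an integer $M$, let $S$ be the set of those $\sigma$ for which $V_{t,\sigma}\subset U$ and, on $V_{t,\sigma}$,
$$\varepsilon\ge1/M,\qquad g(x)=k_\sigma(\pi_\sigma x).$$
Here $\pi_\sigma x\in\mathbb R^{M+1}$ must consist of $\|x\|^2$ and $M$ coordinates of $x$, and $k_\sigma$ must be smooth with all derivatives of orders $0$ to $3$ bounded by $M$. Since repeated and dummy variables are allowed, every point of $U$ lies in such a set $V_{t,\sigma}$ for some $(t,M)$.

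By Taylor's formula, $(k_\sigma)_{\sigma\in S}:\mathbb R^{M+1}\to\ell_\infty(S,Y)$ is $C^2$. Approximate it by polynomials using Lemma 2.2(iii), and substitute $\pi_\sigma x$ into the component $\sigma$. The results are continuous polynomials from $H$ to $\ell_\infty(S,Y)$. The bounds on $\pi_\sigma$ and its derivatives do not depend on $\sigma$, so $(k_\sigma\circ\pi_\sigma)_\sigma\in\mathcal P(\ell_\infty(S,Y))$. Pairing this mapping with $(\beta_{t,\sigma})_{\sigma\in S}\in\mathcal P(\ell_1(S))$ gives $a_{t,S}\,g\in\mathcal P(Y)$.

**Step 2.** We replace these functions by polynomials.

For each $a$ from Step 1, each rational $r>0$ and each integer $R\ge1$, choose a continuous polynomial $Q$ with $|Q-a|\le r/16$ for $\|x\|\le2R$. Put
$$p=16r^{-2}(Q-r)^2+R^{-2}\|x\|^2.$$
If $p(x)\le4$, then $\|x\|\le2R$ and $a(x)\ge r/4$. If $|a(x)-r|\le r/16$ and $R\ge2\|x\|$, then $p(x)<1$.

Enumerate these polynomials as $p_1,p_2,\dots$. Then $U=\bigcup_j\{p_j<1\}$, and $\{p_j\le4\}$ is a closed bounded subset of $U$ on which $\inf\varepsilon>0$. If $\theta$ is smooth and supported in $[-4,4]$, then
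$$\theta(p_j)g=\theta(p_j)\zeta(a)\,ag\in\mathcal P(Y),\tag{2.2}$$
where $\zeta$ is smooth and $\zeta(s)=1/s$ for $s\ge r/4$.

**Step 3.** We construct $\tilde g$ as a series of entire mappings.

Choose smooth $\theta_n:\mathbb R\to[0,1]$, equal to $1$ on $[-2,2]$ and supported in $(-4,4)$, with $\theta_{n+1}=1$ near $\operatorname{supp}\theta_n$. Put $\chi_0=0$ and
$$\chi_n=1-\prod_{j\le n}(1-\theta_n(p_j)),\qquad K_n=\bigcup_{j\le n}p_j^{-1}(\operatorname{supp}\theta_n).$$
Then $\chi_n$ is supported in $K_n$, and $\chi_{n+1}=1$ near $K_n$. At each point of $U$, we have $\chi_n=1$ for all large $n$. By (2.2), $\chi_ng\in\mathcal P(Y)$. Put $\varepsilon_n=\min\{1,\inf_{K_n}\varepsilon\}>0$.

On the complexification of $H$, define
$$w_j=2^{-j}\Big(1+\sup_{\|z\|\le j}|p_j(z)|^2\Big)^{-1},\qquad W(z)=\sum_jw_j(\operatorname{Im}p_j(z))^2.$$
The series converges uniformly on bounded sets. Thus $W$ is continuous, and it vanishes on $H$. Hence $\{x\in H:p_i(x)<1\}$ has a bounded open complex neighborhood $Z_i$ on which $|\operatorname{Re}p_i|<1$ and $W<w_i/2$.

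For $\kappa>0$, consider the entire function
$$e_{n,\kappa}(z)=\prod_{j<n}\sqrt{\frac{\kappa w_j}{\pi}}\int_{\mathbb R}(1-\theta_{n-1}(s))\,e^{-\kappa w_j(p_j(z)-s)^2}\,ds,$$
with $e_{1,\kappa}=1$. Its restriction to $H$ belongs to $\mathcal P(\mathbb R)$. As $\kappa\to\infty$, $|e_{n,\kappa}-(1-\chi_{n-1})|_2\to0$ uniformly on bounded subsets of $H$.

The $j$th factor has modulus at most $\exp(\kappa w_j(\operatorname{Im}p_j)^2)$. If $|\operatorname{Re}p_j|<1$, this bound improves by the factor $e^{-\kappa w_j}$, because $\sqrt{\lambda/\pi}\int_{|s|\ge1}e^{-\lambda s^2}ds\le e^{-\lambda}$. Therefore
$$|e_{n,\kappa}|\le e^{\kappa(W-w_i)}\le e^{-\kappa w_i/2}\quad\text{on }Z_i,\quad i<n.\tag{2.3}$$

Suppose that $g_1,\dots,g_{n-1}\in\mathcal P(Y)$ have been chosen, and put $u_{n-1}=g-\sum_{j<n}g_j$. Near $K_n$, this mapping agrees with $\chi_{n+1}u_{n-1}\in\mathcal P(Y)$. Choose first a polynomial $P_n$ sufficiently $C^2$-close to it on $K_n$, and then a sufficiently large $\kappa$. For
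$$g_n=e_{n,\kappa}P_n,\qquad d_n=\chi_n\big((1-\chi_{n-1})u_{n-1}-g_n\big),$$
we obtain $|d_n|_2\le2^{-n-1}\varepsilon_n$ and, by (2.3), $\|g_n\|\le2^{-n}$ on $Z_1\cup\dots\cup Z_{n-1}$.

The series $\tilde g=\sum_ng_n$ converges uniformly on each $Z_i$, so $\tilde g$ is analytic on $U$. Since $\chi_n\chi_{n-1}=\chi_{n-1}$, we have $\chi_nu_n=\chi_{n-1}u_{n-1}+d_n$. Summing gives $g-\tilde g=\sum_nd_n$ on $U$. As $d_n$ is supported in $K_n$, it follows that $|g-\tilde g|_2\le\varepsilon/2$. □

## 3. Approximation Theorems

The following conventions hold in this section:

- $H$ is an arbitrary real Hilbert space, and $Y$ is a real Banach space;
- $U\subset H$ is nonempty and open;
- $\omega$ is the function in (2.1).

**Theorem 3.1.** *Let $f:U\to Y$ satisfy $\operatorname{Lip}(f,x)\le\ell(x)$, where $\ell:U\to[0,\infty)$ is continuous. For every tolerance $\varepsilon$, there is an analytic $g:U\to Y$ such that*
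$$\|g(x)-f(x)\|\le\varepsilon(x),\qquad\|Dg(x)\|\le\ell(x)+\varepsilon(x)\qquad\text{for all }x\in U.$$

*Proof.* For rationals $0<L<L'$ and positive integers $M,k$, consider the open sets
$$W=\{x\in U:\ell(x)<L,\ L'<\ell(x)+\varepsilon(x),\ \|f(x)\|<M\},$$
$$V=\{x:\operatorname{dist}(x,H\setminus W)>2/k\}.$$
The countably many sets $V$ cover $U$. We claim that $f|_V$ is a uniform limit of elementary mappings with derivatives bounded by $L'$. Granting this, Lemmas 2.4 and 2.6 give an analytic $g$ with $\|g-f\|\le2\varepsilon$ and $\|Dg\|\le\ell+3\varepsilon$, which suffices.

Multiplying $f$ by a continuous cut-off, we obtain a bounded continuous $\hat f:H\to Y$ equal to $f$ wherever $\operatorname{dist}(\cdot,H\setminus W)>1/k$. Let $0<\delta<1/(3k)$. For $x\in V$, the mapping $\hat f=f$ is $L$-Lipschitzian on $D(x,3\delta)$. Take $\Psi$ and $O_n$ from Lemma 2.5.

For $c>0$, put $s(t)=\operatorname{sgn}(t)\max\{|t|-2c,0\}$. Let $\xi_\gamma$ be independent random variables with a common smooth density supported in $[-c,c]$, and define
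$$Z_\xi y=(s(y_\gamma+\xi_\gamma))_\gamma,\qquad f_c(y)=\mathbb E\,\hat f(Z_\xi y).$$
Only coordinates with $|y_\gamma|>c$ matter. Locally, $f_c$ is therefore a convolution in finitely many coordinates, and $f_c\circ\Psi$ is elementary.

Each $Z_\xi$ is nonexpansive, and $\|Z_\xi y-y\|\le3c\sqrt m$ if $y$ has at most $m$ nonzero coordinates. Hence, on $V\cap O_n$, the mappings $f_c\circ\Psi$ converge uniformly to $f\circ\Psi$ as $c\to0$. For small $c$, their derivatives there are bounded by $L(1+\delta)$.

By Lemma 2.4 on $V$, there is an elementary $h$ with $\|h-f\circ\Psi\|\le\delta$ and $\|Dh\|\le L(1+\delta)+\delta$. Since $\|f\circ\Psi-f\|\le L\delta$ on $V$, letting $\delta\to0$ proves the claim. □

Theorem 3.1 cannot be applied directly to a monotone operator. Even under strong monotonicity, the mapping $2J-I$ of Lemma 2.1 may have local Lipschitz constant $1$, and any increase destroys monotonicity. We create the necessary room by a Yosida-type regularization whose parameter depends on the point.

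**Theorem 3.2.** *Let $B$ be a maximal monotone operator on $H$ which is single-valued, continuous and locally strongly monotone on $U$. Let $\varepsilon$ be a tolerance on $U$. Then there is a maximal monotone operator $\tilde B$, equal to $B$ outside $U$, which is single-valued, analytic and locally strongly monotone on $U$ and satisfies $\|\tilde Bx-Bx\|\le\varepsilon(x)$ there.*

*Proof.* Put $F=B|_U$, $J=(I+B)^{-1}$ and $W=J^{-1}(U)$. The set $W$ is open, and $p=Jp+F(Jp)$ for $p\in W$. The proof has four steps.

**Step 1.** We choose a local scale.

Call $r\in(0,1]$ *admissible at $x$* if the ball $D=D(x,r)$ lies in $U$, the mapping $F$ is $r$-strongly monotone on $D$, and
$$\sup_D\|F\|\le1/r,\qquad r+\operatorname{diam}F(D)\le\inf_D\varepsilon.\tag{3.1}$$
Let $\rho(x)$ be the supremum of the admissible radii, or $0$ if there is none. If $r$ is admissible at $x$, then $r-\|x-y\|$ is admissible at $y$ whenever it is positive. Thus $\rho$ is $1$-Lipschitzian on $H$. It is positive exactly on $U$, and $\rho(x)$ is itself admissible there. Put $\lambda=\rho^5/1000$.

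**Step 2.** For $p\in W$ and $x=Jp$, define $J_1p=x+\lambda(x)Fx$ and $N_1=2J_1-I$. We show that
$$\operatorname{Lip}(N_1,p)\le1-\lambda(Jp)/4.\tag{3.2}$$

Fix $p_0\in W$ and put $\rho_0=\rho(Jp_0)$. For $p,p'$ near $p_0$, write $x=Jp$, $x'=Jp'$, $\lambda=\lambda(x)$, and
$$a=x-x',\qquad b=Fx-Fx',\qquad v=(\lambda(x)-\lambda(x'))Fx'.$$
Then $p-p'=a+b$ and $J_1p-J_1p'=a+\lambda b+v$. On a sufficiently small neighborhood of $p_0$, with $\theta=0.006\rho_0^3$,
$$\langle a,b\rangle\ge\rho_0\|a\|^2,\qquad\|v\|\le\theta\|a\|,\qquad0.0009\rho_0^5\le\lambda\le\rho_0/2.$$
In particular, $\theta+\theta^2+\theta^2/\lambda\le\rho_0/4$. Using $\theta\|a\|\|b\|\le\theta^2\|a\|^2/\lambda+\lambda\|b\|^2/4$, we obtain
$$\begin{aligned}
\tfrac14\big(\|p-p'\|^2-\|N_1p-N_1p'\|^2\big)&=\langle a+\lambda b+v,(1-\lambda)b-v\rangle\\
&\ge\Big(\frac{\rho_0}2-\theta-\theta^2\Big)\|a\|^2+\frac\lambda2\|b\|^2-\theta\|a\|\|b\|\\
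&\ge\frac\lambda4\big(\|a\|^2+\|b\|^2\big)\ge\frac\lambda8\|p-p'\|^2.
\end{aligned}$$
Since $\sqrt{1-\lambda/2}\le1-\lambda/4$, this proves (3.2).

**Step 3.** We construct $\tilde B$.

Apply Theorem 3.1 to $N_1$ on $W$ with tolerance $(\lambda\circ J)/8$. It gives an analytic $\tilde N$ with $\|D\tilde N(p)\|<1$ for all $p\in W$. Put $\tilde N=2J-I$ outside $W$, and let $\tilde J=(I+\tilde N)/2$. Since $\lambda/16+\lambda\|F\|\le\rho/2$ on $U$,
$$\|\tilde Jp-Jp\|\le\rho(Jp)/2\qquad\text{for all }p\in H.\tag{3.3}$$
Hence $\tilde N$ is continuous on $H$.

If a segment meets the closed set $H\setminus W$, split it at its first and last points in that set. Between these two points, use the nonexpansivity of $2J-I$. On the end pieces, and on segments contained in $W$, use the mean value inequality. This shows that $\tilde N$ is nonexpansive. By Lemma 2.1, $\tilde B=\tilde J^{-1}-I$ is maximal monotone.

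By (3.3), $\tilde J(W)\subset U$, while $\tilde J=J$ maps $H\setminus W$ into $H\setminus U$. Thus $\tilde B=B$ outside $U$.

**Step 4.** We verify the properties of $\tilde B$ on $U$.

On $W$, the derivative $D\tilde J$ is invertible, so $\tilde J$ is a local analytic diffeomorphism. For $y\in U$, the fiber $\tilde J^{-1}y=y+\tilde By$ is discrete and convex, and so contains at most one point. Therefore $\tilde B$ is single-valued and analytic on the open set $\tilde J(W)$.

If $p\in W$, $y=\tilde Jp$ and $x=Jp$, then $y\in D(x,\rho(x))$. By (3.1),
$$\|\tilde By-Fy\|=\|x+Fx-y-Fy\|\le\varepsilon(y).\tag{3.4}$$
If $y_n\in\tilde J(W)$ converge to $y\in U$, then $\{\tilde By_n\}$ is bounded by (3.4). A weakly convergent subsequence and Lemma 2.1(iii) give $y\in\tilde J(W)$. Thus $\tilde J(W)$ is open and closed in $U$. It meets each connected set $D(x,\rho(x))$, $x\in U$, so it equals $U$.

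Finally, near each point of $W$, the mapping $\tilde N$ is $k$-Lipschitzian for some $k<1$. For $y=\tilde Jp$ and $y'=\tilde Jp'$, this gives
$$4\langle\tilde By-\tilde By',y-y'\rangle\ge(1-k^2)\|p-p'\|^2\ge(1-k^2)\|y-y'\|^2.$$
Hence $\tilde B$ is locally strongly monotone on $U$. □

We can now prove the main result.

**Theorem 3.3.** *Let $\varepsilon>0$ be a constant.*

*(i) For every continuous pseudocontractive $T:U\to H$, there is an analytic pseudocontractive $\tilde T:U\to H$ with $\sup_U\|\tilde T-T\|\le\varepsilon$.*

*(ii) For every nonexpansive $S:H\to Y$, there is an analytic $\tilde S:H\to Y$ with $\sup_H\|\tilde S-S\|\le\varepsilon$ and $\|D\tilde S(x)\|<1$ for all $x$.*

*(iii) For every maximal monotone $B$ on $H$, there is a single-valued analytic maximal monotone $\tilde B$ with open domain whose graph is within Hausdorff distance $\varepsilon$ of the graph of $B$. Moreover,*
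$$\sup_H\|J^{\tilde B}_\lambda-J^B_\lambda\|\le(1+\lambda)\varepsilon\qquad\text{for all }\lambda>0.$$

*Proof.* (i) By (2.1), $F=I-T+\frac\varepsilon2\nabla\omega$ is continuous, monotone and locally strongly monotone on $U$. Let $B$ be a maximal monotone extension. If $x\in U$ and $v\in Bx$, then $\langle F(x+th)-v,h\rangle\ge0$ for all $h$ and small $t>0$, whence $v=Fx$. Apply Theorem 3.2 with tolerance $\varepsilon/2$, and put $\tilde T=I-\tilde B$ on $U$.

(ii) Let $\eta=\min\{1,\varepsilon/2\}$ and $f=S\circ(I-\eta\nabla\omega)$. By (2.1), $\|f-S\|\le\eta$ and $\operatorname{Lip}(f,x)\le1-\eta\,\omega(x)^{-3}$. Apply Theorem 3.1 with tolerance $\eta\,\omega^{-3}/2$.

(iii) Apply (ii) to $S=2J-I$, where $J=J^B_1$. Put $\tilde J=(I+\tilde S)/2$ and $\tilde B=\tilde J^{-1}-I$. As in Step 4 above, this maximal monotone operator is single-valued and analytic on its open domain $\tilde J(H)$.

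The two graphs are parametrized by $(\tilde Jp,p-\tilde Jp)$ and $(Jp,p-Jp)$. These points differ by $(e,-e)$, where $e=\tilde Jp-Jp$ and $\|e\|\le\varepsilon/2$. This proves the assertion on graphs. If $y=J_\lambda^{\tilde B}z$, then $(y-e,(z-y)/\lambda+e)$ lies in the graph of $B$ for such an $e$. Hence $y-e=J^B_\lambda(z+(\lambda-1)e)$, and the last estimate follows from the nonexpansivity of $J^B_\lambda$. □

The preceding construction need not turn gradients into gradients. For this case, which corresponds to convex minimization, we use a different argument.

**Theorem 3.4.** *Let $U$ be convex, and let $f:U\to\mathbb R$ be continuous, convex and locally strongly convex. For every tolerance $\varepsilon$, there is an analytic convex $g:U\to\mathbb R$ with $f<g<f+\varepsilon$.*

*Proof.* We construct a locally finite supremum of elementary convex functions and then smooth it.

**Step 1.** We define auxiliary norms.

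Choose an even convex $h\in C^\infty(\mathbb R)$ with $h(s)=s^2$ for $|s|\le1$ and $h(s)\le\min\{s^2,3|s|\}$ for all $s$. For integers $1\le k\le n$, define the norm
$$N_{k,n}(x)=\inf\Big\{t>0:\sum_\gamma h\Big(\frac{nx_\gamma}{k^2t}\Big)\le\frac{n^2}{k^2}\Big\}.$$
The upper bounds on $h$ give
$$N_{k,n}(x)\le\min\{\|x\|/k,\ 3\|x\|_1/n\}.\tag{3.5}$$
By convexity, $2bs\le h(s)+b^2$ for $|b|\le1$. Taking $b=nv_\gamma$ and summing, we get
$$|\langle v,x\rangle|\le N_{k,n}(x)\qquad\text{if }\|v\|\le1/k\text{ and }\|v\|_\infty\le1/n.\tag{3.6}$$

Locally, the defining sum is a smooth function of $t$, $\|x\|^2$ and finitely many coordinates. Its $t$-derivative is negative for $x\ne0$. By the implicit function theorem, $N_{k,n}$ is elementary on $H\setminus\{0\}$.

Choose a smooth convex nondecreasing $\varphi_n$, constant near $0$, with $t\le\varphi_n(t)\le t+1/n$ for $t\ge0$. Then
$$R_{k,n}=\varphi_n(N_{k,n})+\omega/n$$
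is elementary and Lipschitzian on $H$. It satisfies $D^2R_{k,n}\ge n^{-1}\omega^{-3}I$ and $N_{k,n}+1/n\le R_{k,n}\le3\omega/k$.

**Step 2.** We define the functions in the supremum.

Let $\mathcal W_n$ be the set of $w\in H$ with $\|w\|\le n$ and all coordinates in $n^{-1}\mathbb Z$. Its members are finitely supported. The function
$$c_{k,n}(w)=\sup_{y\in U}\big\{\langle w,y\rangle+R_{k,n}(y)-f(y)-\min\{\varepsilon(y),2R_{k,n}(y)\}\big\}$$
is weakly lower semicontinuous. For each index $i=(k,n,w)$ with $k\le n$, $w\in\mathcal W_n$ and $c_{k,n}(w)<\infty$, put
$$q_i(y)=\langle w,y\rangle+R_{k,n}(y)-c_{k,n}(w)-\frac{\|w\|^2}{2n^3},\qquad\tau_i=\frac1{8n^5}.$$
These functions are elementary, and
$$q_i\le f+\min\{\varepsilon,2R_{k,n}\}\quad\text{on }U.\tag{3.7}$$

We claim that $q:=\sup_i(q_i-\tau_i)>f$ on $U$. Fix $x\in U$ and $u\in\partial f(x)$, and put $L(y)=f(x)+\langle u,y-x\rangle$. Convexity and local strong convexity show that, outside any fixed ball around $x$, the function $f-L$ is at least a positive multiple of $\|y-x\|$. Near $x$, the tolerance is bounded away from zero. Hence $L+6\omega/k\le f+\varepsilon$ on $U$ for some $k$.

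Obtain $w$ by rounding the coordinates of $u$ towards zero to $n^{-1}\mathbb Z$. The vector $v=u-w$ satisfies $|v_\gamma|\le\min\{|u_\gamma|,1/n\}$. For large $n\ge k$, we therefore have $w\in\mathcal W_n$ and $\|v\|\le1/k$. By (3.6), for $y\in U$,
$$\langle w,y\rangle+R_{k,n}(y)+L(0)\le L(y)+2R_{k,n}(y)\le f(y)+\min\{\varepsilon(y),2R_{k,n}(y)\}.$$
Thus $c_{k,n}(w)\le-L(0)$, and
$$q_i(x)\ge f(x)-\langle v,x\rangle+R_{k,n}(x)-\frac1{2n}\ge f(x)+\frac1{2n}>f(x)+\tau_i.$$

**Step 3.** For each $x\in U$, we find $s<q(x)$ and a neighborhood of $x$ on which $q_i\le s$ for all but finitely many $i$.

For finitely supported $z$, (3.5) gives
$$R_{k,n}(y)\le\|y-z\|+\big(3\|z\|_1+1+\omega(y)\big)/n.$$
Take $z$ close to $x$. By (3.7), on a fixed neighborhood of $x$ we have $q_i\le(f(x)+q(x))/2$ for all indices with sufficiently large $n$.

Fix one of the finitely many remaining pairs $(k,n)$, and put $\tau=1/(8n^5)$. Suppose that $q_{(k,n,w_j)}(x)>q(x)-\tau$ for a sequence of distinct $w_j$. Passing to a subsequence, we have $w_j\rightharpoonup w\in\mathcal W_n$. For large $j$, the vector $w_j$ agrees with $w$ on the support of $w$ and has a further nonzero coordinate. Hence $\|w_j\|^2\ge\|w\|^2+n^{-2}$. Weak lower semicontinuity now gives $c_{k,n}(w)<\infty$ and
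$$q_{(k,n,w)}(x)\ge q(x)-\tau+4\tau,$$
contrary to the definition of $q$.

Thus all but finitely many functions with this pair $(k,n)$ are at most $q(x)-\tau$ at $x$. They have a common Lipschitz constant, so they are at most $q(x)-\tau/2$ on a common neighborhood of $x$.

**Step 4.** We smooth the supremum.

Choose a convex $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $(-\infty,0]$, $\theta'>0$ on $(0,\infty)$ and $\theta(1)=1$. Put
$$\Theta(y,t)=\sum_i\theta\Big(\frac{q_i(y)-t}{\tau_i}\Big).$$
This function is strictly decreasing in $t$ wherever it is finite and positive. By Step 3, it is a fixed finite sum for $y$ near $x$ and $t>s$, and the supremum $q(x)$ is attained. Hence $\Theta(x,q(x))\ge1$, while $\Theta(x,f(x)+\varepsilon(x))=0$ by (3.7). There is therefore a unique $g_0(x)$ with $\Theta(x,g_0(x))=1$, and $f<g_0<f+\varepsilon$.

By the implicit function theorem, $g_0$ is locally a smooth function of finitely many $q_i$, so it is elementary. Differentiating twice in a direction $d$ gives
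$$\sum_i\frac{\theta_i'}{\tau_i}\big(D^2g_0-D^2q_i\big)(d,d)=\sum_i\frac{\theta_i''}{\tau_i^2}\big(Dq_i\,d-Dg_0\,d\big)^2\ge0,$$
where $\theta_i'$ and $\theta_i''$ are evaluated at $(q_i-g_0)/\tau_i$. Thus $D^2g_0$ dominates a finite convex combination of the $D^2q_i$. The function $m(x)=\inf_{\|d\|=1}D^2g_0(x)(d,d)$ is consequently positive and continuous.

Lemma 2.6, with tolerance $\min\{m,\ g_0-f,\ f+\varepsilon-g_0\}$, gives the required $g$. □

From Theorems 3.1 and 3.4, we derive the following statements.

**Corollary 3.5.** *(i) Every continuous $f:U\to Y$ can be approximated, within any tolerance, by an analytic mapping.*

*(ii) If $U$ is convex, $f:U\to\mathbb R$ is continuous and convex, and $\varepsilon>0$, then there is an analytic convex $g$ with $f(x)\le g(x)\le f(x)+\varepsilon(1+\|x\|)$ on $U$.*

*(iii) Every equivalent norm on $H$ is a limit, uniformly on bounded sets, of equivalent norms which are analytic on $H\setminus\{0\}$.*

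*(iv) In Theorem 3.3(i), if $U$ is convex and $I-T$ is the gradient of a convex function, then $I-\tilde T$ can be chosen to be the gradient of an analytic convex function.*

*Proof.* (i) As in [14], a locally Lipschitzian partition of unity gives a locally Lipschitzian $f_1$ within half the tolerance. The locally bounded function $\operatorname{Lip}(f_1,\cdot)$ has a continuous majorant by paracompactness. Apply Theorem 3.1.

(ii) Apply Theorem 3.4 to $f+\varepsilon\omega/2$ with tolerance $\varepsilon/2$.

(iii) Let $|\cdot|$ be the norm, with $\|\cdot\|\le K|\cdot|$. Take $g$ from (ii), with $\varepsilon<1$, and replace it by its even part. The symmetric convex set $\{g\le1\}$ lies between the $|\cdot|$-balls of radii $(1-\varepsilon)/(1+K\varepsilon)$ and $1$. On $\{g=1\}$ we have $Dg(x)x\ge1-g(0)>0$. By the implicit function theorem, its Minkowski functional is analytic away from $0$.

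(iv) Write $F=I-T+\frac\varepsilon2\nabla\omega=\nabla f$. Define $\rho$ as in Step 1 of Theorem 3.2, with tolerance $\varepsilon/2$. Theorem 3.4 gives an analytic convex $g$ with $f<g<f+\rho^2/8$. For $\|d\|=\rho(x)/2$,
$$\begin{aligned}\langle\nabla g(x)-Fx,d\rangle&\le g(x+d)-g(x)-\langle Fx,d\rangle\\&\le\|d\|\operatorname{diam}F(D(x,\rho(x)))+\tfrac9{32}\rho(x)^2.\end{aligned}$$
By (3.1), $\|\nabla g-F\|\le\varepsilon/2$. Put $\tilde T=I-\nabla g$. □

Theorem 3.2 also allows us to keep a bounded fixed point set unchanged.

**Corollary 3.6.** *Let $T:H\to H$ be continuous and pseudocontractive, with $C=Fix(T)$ nonempty and bounded. For each $\varepsilon>0$, there is a continuous pseudocontractive $\tilde T:H\to H$, analytic on $H\setminus C$, with $Fix(\tilde T)=C$ and $\sup_H\|\tilde T-T\|\le\varepsilon$.*

*Proof.* The set $C$ is closed and convex by Lemma 2.1. Put $g_k=k\operatorname{dist}(\cdot,C)+\omega-1-\sup_C\omega$. Choose a convex $h\in C^1(\mathbb R)$, vanishing on $(-\infty,0]$, with $0<h'\le1$ on $(0,\infty)$. Each $h\circ g_k$ is convex and $C^1$, vanishes near $C$, and is locally strongly convex where $g_k>0$. Therefore
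$$E=\sum_{k\ge1}2^{-k}(k+1)^{-1}\nabla(h\circ g_k)$$
is continuous and monotone, satisfies $\|E\|\le1$, vanishes on $C$, and is locally strongly monotone outside $C$.

Apply Theorem 3.2 to $B=I-T+\frac\varepsilon2E$ on $U=H\setminus C$, with tolerance $\min\{\varepsilon/2,\operatorname{dist}(\cdot,C)\}$. Then $\tilde B$ is continuous on $H$. Its zero set is convex and contains $C$, and any zero outside $C$ would be isolated. Thus $\tilde T=I-\tilde B$ has the required properties. □

Because the approximations are uniform on the whole space, they can be inserted into algorithm (1.1).

**Corollary 3.7.** *Let the data of (1.1) be as in Section 1, with $\sum_n(1-\beta_n)\alpha_n=\infty$, and let $\varepsilon>0$. At each step $n$, one can replace $B_1,B_2,T$ by analytic members of the same classes, depending on $n$ but not on $x_0$, so that the new sequence with $\tilde x_0=x_0$ satisfies $\sup_n\|\tilde x_n-x_n\|\le\varepsilon$ and $\|\tilde x_n-x_n\|\to0$.*

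*Proof.* The mapping $x_n\mapsto z_n$ is nonexpansive [5]. Hence the $n$th step of (1.1) is $(1-\xi_n)$-Lipschitzian, where $\xi_n=(1-\beta_n)\alpha_n(\tau-l)$. We also have $\|J_r^{I-\tilde T}-J_r^{I-T}\|\le r\sup\|\tilde T-T\|$. By Theorem 3.3, the replacements can be chosen to change that step by at most $\varepsilon\xi_n/(n+1)$, uniformly on $H_1$. Thus $s_n=\|\tilde x_n-x_n\|$ satisfies
$$s_0=0,\qquad s_{n+1}\le(1-\xi_n)s_n+\frac{\varepsilon\xi_n}{n+1}.$$
Both assertions follow, since $\sum_n\xi_n=\infty$. □

**Remark 3.8.** 1) The constant $\varepsilon$ in Theorem 3.3(i) cannot be replaced by an arbitrary tolerance. Let $F(s,t)=(\max\{s,0\},0)$ on $\mathbb R^2$, and suppose that a $C^1$ monotone mapping $\Phi$ satisfies $\|\Phi-F\|\to0$ at infinity. The function $\Phi_2(s,\cdot)$ is nondecreasing and tends to $0$ at both ends, so $\Phi_2=0$. Monotonicity then forces $\partial_t\Phi_1=0$. Hence $\Phi=F$, which is not $C^1$.

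2) In Corollary 3.6, analyticity on all of $H$ is impossible unless $C$ is a single point. Indeed, an analytic mapping which fixes a segment fixes the whole line through it.

3) The error in Corollary 3.5(ii) cannot in general be made bounded, in contrast with the finite-dimensional theorem of [1]. Suppose that a convex $C^2$ function $g$ on $\ell_2$ stays at bounded distance from $\|x^+\|$, where $x^+$ is the coordinatewise positive part. Convexity gives $\partial_ng\ge0$ for all $n$. At each $y$, uniformly in $n$,
$$0\le\partial_ng(y-te_n)=\partial_ng(y)-tD^2g(y)(e_n,e_n)+o(t).$$
Since $\partial_ng(y)\to0$, we get $D^2g(y)(e_n,e_n)\to0$. However, $g(x)+g(-x)-\omega(x)/2$ is coercive. By Stegall's variational principle [18] on a large ball, a small linear perturbation of it has a local minimum $y$. There $D^2g(y)+D^2g(-y)\ge\frac12\omega(y)^{-3}I$, a contradiction.

4) For Hilbert space domains, our results extend the earlier ones as follows.

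   (a) Theorem 3.1 removes both separability and the restriction to real values from [2].

   (b) Compared with [9, 16], it gives analytic approximations and an arbitrarily small pointwise loss in the Lipschitz bound. In Theorem 3.3(ii), there is no loss.

   (c) Corollary 3.5(i) and (iii) remove separability from [13] and [7], respectively.

5) Several devices in the proofs come from earlier work. The functions $\|x\|^2$ and $x_\gamma$ were used as coordinates in [19]. Step 3 of Lemma 2.6 adapts the Gaussian correction scheme of [20], with weights in the spirit of [13]. Lemma 2.5 is an unordered, almost nonexpansive version of the tail cut-off in [16]. Thresholding followed by coordinatewise convolution is used on $c_0(\Gamma)$ in [10]. The smoothing of locally finite suprema follows [7, 11], and the preference for functionals of small support is related to [4].
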